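# Nonconvergence of bootstrap: Sharp thresholds for the Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen, Banerjee and Woodroofe (2010) argued, with one step resting on simulation, that the bootstrap distribution of the Grenander estimator has no limit in probability when resamples are drawn from the empirical distribution function or its least concave majorant. We prove this assertion in a stronger form. No data-dependent centering and scaling produces a nondegenerate limit, and almost surely the Kolmogorov distance between the bootstrap and sampling distributions has upper limit one. We also determine how much must be changed to remove the failure. With resample size $m=O(n)$ and smoothing bandwidth $h\ge0$, the bootstrap is consistent if and only if $\rho_n=\max\{n/m,nh^3\}\to\infty$, and all of the negative conclusions hold otherwise. It is strongly consistent if $\rho_n/\log\log n\to\infty$, and not if this ratio is bounded.

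## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations with a nonincreasing density $f$ on $[0,\infty)$. Write $\mathbb F_n$ for the empirical distribution function (EDF) of the first $n$, and $\tilde F_n$ for its least concave majorant. Grenander (1956) showed that the left derivative $\tilde f_n$ of $\tilde F_n$ is the nonparametric maximum likelihood estimator of $f$. At a point $t_0>0$ with $f'(t_0)<0$,

$$
\Delta_n=n^{1/3}\{\tilde f_n(t_0)-f(t_0)\}\Rightarrow |4f(t_0)f'(t_0)|^{1/3}\,\arg\max_t\,[\mathbb W(t)-t^2], \tag{1.1}
$$

where $\mathbb W$ is a standard two-sided Brownian motion [Prakasa Rao (1969), Groeneboom (1985)]. Because the limit involves $f'(t_0)$, it is natural to try to estimate the distribution of $\Delta_n$ by the bootstrap.

Abrevaya and Huang (2005) studied the failure of the bootstrap in cube root problems, and Kosorok (2008) proved that resampling from $\mathbb F_n$ does not reproduce (1.1). Sen, Banerjee and Woodroofe (2010), hereafter SBW, considered resampling from both $\mathbb F_n$ and $\tilde F_n$ and made the stronger claim that the bootstrap distribution has no limit in probability at all. Their Theorems 3.1 and 3.2 establish this for an underlying local process. For the estimator itself they show that convergence would force two Brownian functionals to be independent, and they reject the independence by simulation. Random limits for related conditional distributions in monotone regression were later obtained by Chakraborty and Ghosal (2021) and Groeneboom and Jongbloed (2023).

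Several remedies are known. Resampling $m=o(n)$ points from $\mathbb F_n$ is consistent [SBW; see also Lee and Pun (2006)]. For resampling from $\tilde F_n$, SBW require $m=o(n(\log n)^{-3/2})$ and global conditions on $f$. Smoothing was used by Léger and MacGibbon (2006) for the mode. For the Grenander estimator it was used by Kosorok (2008), with bandwidths of order $n^{-\alpha}$, $0<\alpha<1/3$, and by SBW, who obtain strong consistency when $nh^4/\log\log n\to\infty$. Cattaneo, Jansson and Nagasawa (2020, 2024) instead reshape the process from which the bootstrap estimator is computed.

This paper proves the nonconvergence claim of SBW for both schemes and finds its exact range. We allow resample size $m_n=O(n)$ and bandwidth $h_n\ge0$, and show that the outcome is governed by

$$
\rho_n=\max\{n/m_n,\;nh_n^3\}.
$$

If $\rho_n\not\to\infty$, then *the bootstrap distribution has no limit in probability, and no random centering and scaling gives it a nondegenerate one*. Almost surely, its values at any fixed argument are dense in $[0,1]$. If $\rho_n\to\infty$, the bootstrap is consistent. Strong consistency has a second threshold, at $\rho_n\asymp\log\log n$. The only smoothness assumed is differentiability of $f$ at $t_0$.

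The main step is to show that the random limit of the bootstrap distribution has no atoms, even modulo location and scale. We add a small bump to the limiting data path, far from the origin. This leaves the estimator unchanged but strictly changes its bootstrap distribution, and a Gaussian shift inequality shows that the change cannot be affine.

Section 2 gives a version of (1.1) for triangular arrays with a general drift. Section 3 contains the main result, Theorem 3.2. The consistency thresholds are established in Section 4, and Section 5 discusses the results. A maximal inequality is proved in the Appendix.

## 2. Uniform convergence

Throughout, $F$ is the distribution function of $f$, and $f$ is differentiable at $t_0\in(0,\infty)$ with $f'(t_0)<0$. Then $f(t_0)>0$ and $0<F(t_0)<1$. Put

$$
\sigma=f(t_0)^{1/2},\qquad q(t)=\tfrac12f'(t_0)t^2 .
$$

Let $H_n$ be the distribution function of $\Delta_n$, and $H$ that of the limit in (1.1). The letter $C$ denotes constants that may change from line to line.

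### 2.1. Concave majorants

For a function $y$ on an interval with $0$ in its interior, let $Ly$ be its least concave majorant and $S(y)$ the left derivative of $Ly$ at $0$. Write

$$
\|y\|=\sup_t\frac{|y(t)|}{1+|t|},\qquad \|y\|_\infty=\sup_t|y(t)|,
$$

with suprema over the domain of $y$. Let $\mathcal G$ be the class of continuous $y:\mathbb R\to\mathbb R$ with $y(t)/|t|\to-\infty$ as $|t|\to\infty$.

We write $y_n\rightrightarrows y$ if $y\in\mathcal G$, the domains of the $y_n$ eventually contain every compact set, $y_n\to y$ uniformly on compacts, and for every $M$ there is a $C$ such that

$$
y_n(t)\le C-M|t|\quad\text{for all $t$ and all large $n$.} \tag{2.1}
$$

If $y_n\rightrightarrows y$, if $e_n$ converges uniformly on compacts to a continuous $e$, and if $\|e_n\|$ is bounded, then clearly

$$
y_n+e_n\rightrightarrows y+e. \tag{2.2}
$$

**Lemma 2.1.** *If $y_n\rightrightarrows y$, then $Ly_n\rightrightarrows Ly$. If also $Ly$ is differentiable at $0$, then $S(y_n)\to S(y)$.*

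*Proof.* The bounds (2.1) are concave, so they pass to $Ly_n$ and $Ly$. They also give $\sup_t[y_n(t)-xt]\to\sup_t[y(t)-xt]$ for each $x$. Taking $x$ to be the slope of a support line of $Ly$ at $s$ yields $\limsup Ly_n(s)\le Ly(s)$. On the other hand, $\liminf Ly_n$ is a concave majorant of $y$. Thus $Ly_n\to Ly$ pointwise. For concave functions this implies uniform convergence on compacts, and convergence of one-sided derivatives wherever the limit is differentiable. ∎

The next lemma is a localization result in the spirit of Lemma A.1 of SBW.

**Lemma 2.2.** *Given $y\in\mathcal G$ and $R>0$, there is an $R'>R$ with the following property. If $\psi:\mathbb R\to[0,1]$ is continuous with compact support in $[R',\infty)$, then $L(y+\psi)-Ly$ takes values in $[0,1]$, is Lipschitz, and has compact support in $[R,\infty)$.*

*Proof.* Let $\ell_T$ be a support line of $Ly$ at $T$. If $\ell_T\ge y+\psi$ on the support of $\psi$, then this holds everywhere, and so $L(y+\psi)(T)=Ly(T)$.

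Choose $R'>R$ so that $\ell_R\ge y+1$ on $[R',\infty)$. For $T\le R$ we have $\ell_T\ge\ell_R$ on $[R,\infty)$, so the two majorants agree at $T$. As $T\to\infty$, the slope of $\ell_T$ tends to $-\infty$, while $\ell_T(s)\ge y(s)$ at a fixed $s$ to the right of the support of $\psi$. So the majorants also agree at all large $T$.

Finally, $Ly\le L(y+\psi)\le Ly+1$, and finite concave functions are locally Lipschitz. ∎

### 2.2. The limit distributions

Call $g\in\mathcal G$ *regular* if $Lg$ is differentiable at $0$ and

$$
\limsup_{t\downarrow0}t^{-1/2}[g(t)-g(0)]>-\infty .
$$

Every $g\in\mathcal G$ that is differentiable at $0$ is regular. Indeed, if $Lg(0)>g(0)$ then $Lg$ is affine near $0$, and otherwise each support line of $Lg$ at $0$ is tangent to $g$.

For $g\in\mathcal G$ define

$$
J_g(x)=P[S(g+\sigma\mathbb W)\le x],\qquad \bar J_g(x)=J_g(x+S(g)),
$$

$$
M_g^\pm(x)=\sup_{\pm t\ge0}\,[g(t)-g(0)+\sigma\mathbb W(t)-xt].
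$$

We use the switching relation of Groeneboom (1985) in the following form. For $y\in\mathcal G$, the maximizers of $Ly(t)-xt$ form the convex hull of the maximizers of $y(t)-xt$. Hence $x$ is the slope of a support line of $L(g+\sigma\mathbb W)$ at $0$ exactly when $M_g^+(x)=M_g^-(x)$. All such slopes are less than $x$ if $M_g^+(x)<M_g^-(x)$, and greater than $x$ if $M_g^+(x)>M_g^-(x)$. Together with Brownian scaling, this gives the familiar identity $J_q=H$.

**Lemma 2.3.** *If $g$ is regular, then $L(g+\sigma\mathbb W)$ is a.s. differentiable at $0$, $J_g$ is continuous, and*

$$
J_g(x)=P[M_g^+(x)<M_g^-(x)]. \tag{2.3}
$$

*If also $g_n\in\mathcal G$ and $g_n\rightrightarrows g$, then $\|\bar J_{g_n}-\bar J_g\|_\infty\to0$. These statements hold for any value of $\sigma>0$.*

*Proof.* Take $t_k\downarrow0$ with $g(t_k)-g(0)\ge-C\sqrt{t_k}$. By Blumenthal's zero–one law, $\limsup\mathbb W(t_k)/\sqrt{t_k}=\infty$ a.s. Therefore $M_g^+(x)>0$ a.s., and $M_g^+(x)$ equals the corresponding supremum over $t\ge\varepsilon$ for some rational $\varepsilon>0$.

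For each fixed $\varepsilon$, that supremum is $\sigma\mathbb W(\varepsilon)$ plus an independent variable. So $M_g^+(x)$ has no atoms. It is independent of $M_g^-(x)$, whence $P[M_g^+(x)=M_g^-(x)]=0$. The switching relation now gives (2.3) and continuity of $J_g$. Applied to all rational $x$, it gives differentiability.

By (2.2) and Lemma 2.1, $S(g_n+\sigma\mathbb W)-S(g_n)\to S(g+\sigma\mathbb W)-S(g)$ a.s. The limit distribution is continuous, so the distribution functions converge uniformly. ∎

### 2.3. Convergence of the estimator

Let $\mathbb U_N$ be the EDF of the first $N$ terms of an i.i.d. uniform sequence. For $0<p<1$ and $r>0$, put

$$
\xi_{N,p,r}(v)=(N/r)^{1/2}[\mathbb U_N(p+rv)-\mathbb U_N(p)-rv],\qquad 0\le p+rv\le1 .
$$

If $p$ converges to a point of $(0,1)$, $r\to0$ and $Nr\to\infty$, then $\xi_{N,p,r}\Rightarrow\mathbb W$ for the topology of uniform convergence on compacts. This is the classical central limit theorem for the local empirical process; see, for example, van der Vaart and Wellner (1996), Section 2.11.3. The following bound, proved in the Appendix, shows that $\|\xi_{N,p,r}\|=O_P(1)$ as well.

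**Lemma 2.4.** *For $8\le x\le8\sqrt{Nr}$,*

$$
P\Big[\max_{k\le N}\,(k/N)^{1/2}\|\xi_{k,p,r}\|>x\Big]\le32e^{-x^2/32}.
$$

Thus, when identifying a limit in distribution, we may pass to a subsequence and use Skorokhod's representation to assume that the processes $\xi_n$ under consideration satisfy

$$
\xi_n\to\mathbb W\text{ uniformly on compacts},\qquad \sup_n\|\xi_n\|<\infty\qquad\text{a.s.} \tag{2.4}
$$

**Proposition 2.5.** *Let $F_n$ be distribution functions with $F_n(0)=0$ and $F_n(t_0)\to F(t_0)$. Let $m=m_n\to\infty$ and $\beta_n\to\sigma^2$. Suppose that the functions*

$$
g_n(t)=m^{2/3}[F_n(t_0+m^{-1/3}t)-F_n(t_0)-\beta_nm^{-1/3}t],\qquad t\ge-t_0m^{1/3},
$$

*satisfy $g_n\rightrightarrows g$ with $g$ regular. If $\tilde f_{n,m}$ is the Grenander estimator from $m$ independent draws from $F_n$, then the distribution function of $m^{1/3}\{\tilde f_{n,m}(t_0)-\beta_n\}$ converges uniformly to $J_g$.*

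*Proof.* Represent the EDF of the draws as $\mathbb U_m\circ F_n$. The statistic is then $S(g_n+\xi_n\circ v_n)$, where

$$
\xi_n=\xi_{m,F_n(t_0),m^{-1/3}},\qquad v_n(t)=\beta_nt+m^{-1/3}g_n(t).
$$

Here $v_n(t)\to\sigma^2t$ uniformly on compacts. Assume (2.4) and put $B=\sup_n\|\xi_n\|$. For large $n$,

$$
g_n(t)+\xi_n(v_n(t))\le g_n(t)+\tfrac12|g_n(t)|+B(1+|\beta_nt|).
$$

Since $s\mapsto s+|s|/2$ is increasing, the right side inherits property (2.1) from $g_n$. Hence $g_n+\xi_n\circ v_n\rightrightarrows g+\mathbb W(\sigma^2\,\cdot)$ a.s., and Lemmas 2.1 and 2.3 apply. ∎

The local behavior of the original data is described by

$$
Y_{n,r}(t)=r^{-2}[\mathbb F_n(t_0+rt)-\mathbb F_n(t_0)-\sigma^2rt]=q_r(t)+e_{n,r}(t),\qquad t\ge-t_0/r,
$$

where $q_r$ is defined by the same expression with $F$ in place of $\mathbb F_n$. The functions $q_r$ are concave and converge pointwise to $q$ as $r\to0$, so $q_r\rightrightarrows q$. In particular, Proposition 2.5 gives $\|H_n-H\|_\infty\to0$ under our assumptions.

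Using the uniform variables $F(X_i)$, we have

$$
e_{n,r}=(nr^3)^{-1/2}\,\xi_{n,F(t_0),r}\circ v_r,\qquad v_r(t)=r^{-1}[F(t_0+rt)-F(t_0)]. \tag{2.5}
$$

Here $v_r(t)\to\sigma^2t$ uniformly on compacts as $r\to0$, and $|v_r(t)|\le|t|/t_0$ by concavity of $F$.

## 3. Nonconvergence of the bootstrap

### 3.1. The resampling schemes

Let $F_n^\circ$ be either $\mathbb F_n$ or $\tilde F_n$, with the same choice for all $n$. Let $K$ be a symmetric, twice continuously differentiable density on $\mathbb R$ that is positive exactly on $(-1,1)$. Fix nonrandom sequences with

$$
m_n\to\infty,\qquad m_n=O(n),\qquad 0\le h_n\to0 .
$$

The bootstrap sample consists of $m_n$ conditionally independent draws from

$$
\hat F_n(x)=\int K(z)F_n^\circ(xe^{-h_nz})\,dz .
$$

This is the smoothing on the logarithmic scale used by SBW. Let $\hat f_n(t_0)$ be the left derivative at $t_0$ of the least concave majorant of $\hat F_n$ on $[0,\infty)$. It equals $\tilde f_n(t_0)$ when $h_n=0$. It is the density of $\hat F_n$ at $t_0$ when $F_n^\circ=\tilde F_n$ and $h_n>0$.

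With $\tilde f_n^*$ the Grenander estimator of the bootstrap sample, put

$$
H_n^*(x)=P\big[m_n^{1/3}\{\tilde f_n^*(t_0)-\hat f_n(t_0)\}\le x\mid X_1,\ldots,X_n\big].
$$

The two ordinary bootstraps correspond to $m_n=n$ and $h_n=0$. The bootstrap is *weakly* or *strongly consistent* if $\|H_n^*-H_n\|_\infty\to0$ in probability or almost surely, respectively.

Let $\Lambda y=y$ if $F_n^\circ=\mathbb F_n$, and $\Lambda y=Ly$ if $F_n^\circ=\tilde F_n$. For $c\ge0$, set

$$
A_cy(t)=\int K(z)y(t-cz)\,dz,\qquad \Gamma_c=A_c\Lambda .
$$

By Lemma 2.1, $\Gamma_c$ maps $\mathcal G$ into itself and preserves $\rightrightarrows$ there. The next proposition is deterministic: it applies to any sequence of realized EDFs, and to any subsequence.

**Proposition 3.1.** *Suppose that $\mathbb F_n(t_0)\to F(t_0)$.*

(i) *If $t_0h_nm_n^{1/3}\to c<\infty$, $Y_{n,m_n^{-1/3}}\rightrightarrows y$, and $\Gamma_cy$ is regular, then $\|H_n^*-\bar J_{\Gamma_cy}\|_\infty\to0$.*

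(ii) *If $h_nm_n^{1/3}\to\infty$ and $Y_{n,h_n}\rightrightarrows y$, where $y''$ is continuous and negative, then $\|H_n^*-J_g\|_\infty\to0$ with $g(t)=\frac12(A_{t_0}y)''(0)t^2$.*

*Proof.* Write $m=m_n$ and $h=h_n$. In case (i) let $r=m^{-1/3}$. In case (ii) let $r=h$ and $c=t_0$. With $V_n=\Lambda Y_{n,r}$, we have

$$
F_n^\circ(t_0+rv)=\mathbb F_n(t_0)+\sigma^2rv+r^2V_n(v).
$$

Put $\kappa_n=\int K(z)e^{-hz}dz$, which tends to $1$. Then

$$
\hat F_n(t_0+rt)=\mathbb F_n(t_0)+\sigma^2t_0(\kappa_n-1)+\sigma^2\kappa_nrt+r^2U_n(t),
$$

where

$$
U_n(t)=\int K(z)\,V_n\big(te^{-hz}+t_0(e^{-hz}-1)/r\big)\,dz .
$$

The argument of $V_n$ tends to $t-cz$, uniformly for bounded $t$ and $|z|\le1$. For large $n$ its absolute value is at least $|t|/2-C$. Lemma 2.1 therefore gives $U_n\rightrightarrows\Gamma_cy$ and $S(U_n)\to S(\Gamma_cy)$. It follows that

$$
\hat F_n(t_0)\to F(t_0),\qquad \hat f_n(t_0)=\sigma^2\kappa_n+rS(U_n)\to\sigma^2 .
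$$

We apply Proposition 2.5 with $F_n=\hat F_n$ and $\beta_n=\hat f_n(t_0)$. With $s_n=m^{-1/3}/r$, the drift there is

$$
g_n(t)=s_n^{-2}[U_n(s_nt)-U_n(0)-S(U_n)s_nt].
$$

In case (i), $s_n=1$, and the assertion follows.

In case (ii), $s_n\to0$ and $\Gamma_cy=A_{t_0}y$. A change of variables gives

$$
U_n(t)=\int K\Big(\frac1h\log\frac{t_0+ht}{t_0+hv}\Big)\frac{V_n(v)}{t_0+hv}\,dv .
$$

For bounded $t$, the kernel multiplying $V_n(v)$ vanishes outside a fixed bounded set of $v$. It converges uniformly to $t_0^{-1}K((t-v)/t_0)$, together with its first two derivatives in $t$. Thus $U_n'$ and $U_n''$ converge uniformly on compacts to the derivatives of $A_{t_0}y$, and $(A_{t_0}y)''<0$.

Using (2.1) outside a large interval and Taylor's formula inside it, we find $\gamma>0$ such that, for all $t$ and all large $n$,

$$
U_n(t)-U_n(0)-U_n'(0)t\le-\gamma\min(t^2,|t|).
$$

Hence $S(U_n)=U_n'(0)$ and $g_n(t)\le-\gamma\min(t^2,|t|/s_n)$, which implies (2.1) for $g_n$. Taylor's formula gives $g_n\to g$ uniformly on compacts. So $g_n\rightrightarrows g$. ∎

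### 3.2. Comparing limit distributions

Let $\mathcal W$ be the separable Banach space of continuous $w:\mathbb R\to\mathbb R$ with $w(0)=0$ and $w(t)/|t|\to0$ as $|t|\to\infty$, under the norm $\|\cdot\|$. The law of $\mathbb W$ gives positive probability to every nonempty open subset of $\mathcal W$, because its Cameron–Martin space is dense.

Two distribution functions $G_1,G_2$ are of the *same type* if $G_2(x)=G_1(ax+b)$ for some $a>0$ and $b\in\mathbb R$, and all $x$.

**Lemma 3.2.** *Let $g$ and $g+\phi$ be regular, where $\phi$ is Lipschitz with compact support.*

(i) *If $a>0$ and $J_{g+\phi}(x)=J_g(ax+b)$ for all $x$, then $a=1$ and $b=0$.*

(ii) *If $\phi\ge0$, $\phi\not\equiv0$ and $\phi=0$ on $(-\infty,0]$, then $J_{g+\phi}(x)<J_g(x)$ for every $x$. Consequently $J_{g+\phi}$ and $J_g$ are of different types.*

*Proof.* (i) Let $\Phi$ be the standard normal distribution function and $Q=\Phi^{-1}\circ J_g$, with values in $[-\infty,\infty]$. We first show that

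$$
|Q(x)|/|x|\to\infty\qquad\text{as }|x|\to\infty. \tag{3.1}
$$

Fix $u>0$. For $y=g+\sigma\mathbb W$, the switching relation gives

$$
S(y)\le\sup_{t\ge0}\frac{y(t)-y(-u)}{t+u}\le C_u+\sigma\sup_{s\ge u}\frac{\mathbb W(s-u)-\mathbb W(-u)}{s},
$$

where $C_u=[\sup g-g(-u)]/u$. By time inversion and the reflection principle, the last supremum is distributed as $|\mathbb W(1)|/\sqrt u$. So for $x>C_u$,

$$
1-J_g(x)\le2\{1-\Phi(\sqrt u\,(x-C_u)/\sigma)\}.
$$

Hence $\liminf_{x\to\infty}Q(x)/x\ge\sqrt u/\sigma$. The left tail is treated in the same way, and $u$ is arbitrary. This proves (3.1).

By the Cameron–Martin theorem, the laws of $\mathbb W$ and $\mathbb W+(\phi-\phi(0))/\sigma$ have a Gaussian log-likelihood ratio with variance $\kappa^2=\sigma^{-2}\int(\phi')^2$. By the Neyman–Pearson lemma, an event with probability $\alpha$ under either law has probability at most $\Phi(\Phi^{-1}(\alpha)+\kappa)$ under the other. Adding a constant does not change $S$. So with $Tx=ax+b$, the hypothesis implies

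$$
Q(x)-\kappa\le Q(Tx)\le Q(x)+\kappa\qquad\text{for all }x.
$$

Suppose that $T$ is not the identity. Since $J_g$ is continuous, there is an $x_0$ with $Q(x_0)$ finite and $Tx_0\ne x_0$. Iteration gives

$$
|Q(T^kx_0)|\le|Q(x_0)|+\kappa|k|,\qquad k\in\mathbb Z .
$$

But $|T^kx_0|$ grows at least linearly in $|k|$, either as $k\to\infty$ or as $k\to-\infty$. This contradicts (3.1).

(ii) Fix $x$ and suppress it in $M^\pm$. We have $M^-_{g+\phi}=M_g^-$ and $M^+_{g+\phi}\ge M_g^+$. By (2.3),

$$
J_g(x)-J_{g+\phi}(x)\ge P[M_g^+<M_g^-<M_{g+\phi}^+].
$$

The three suprema are continuous functions of the path in $\mathcal W$, so the event is open. It remains to show that it is nonempty.

Choose $t_1>0$ with $\phi(t_1)>0$. Choose a continuous function $p$ that equals $g(t)-g(0)-xt$ for large $|t|$ and satisfies

$$
p(0)=p(t_1)=\max_{t\ge0}p(t)=0,\qquad \max_{t\le0}p(t)=\phi(t_1)/2 .
$$

The path $w(t)=\sigma^{-1}[p(t)-g(t)+g(0)+xt]$ lies in $\mathcal W$ and belongs to the event. The last assertion of (ii) now follows from (i). ∎

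### 3.3. The random limit

If $\rho_n\not\to\infty$, then, since $m_n=O(n)$, there is a subsequence along which

$$
m_n/n\to\lambda\in(0,\infty),\qquad t_0h_nm_n^{1/3}\to c\in[0,\infty). \tag{3.2}
$$

For the ordinary bootstraps, (3.2) holds along the whole sequence with $\lambda=1$ and $c=0$. Put

$$
\tau=\sigma\sqrt\lambda,\qquad g_w=\Gamma_c(q+\tau w)\quad(w\in\mathcal W),\qquad \mathbb H=\bar J_{g_{\mathbb W'}},
$$

where $\mathbb W'$ is a standard two-sided Brownian motion representing the original data. We regard $H_n^*$ and $\mathbb H$ as random elements of the space of distribution functions with the Lévy metric $d$. Convergence in $d$ to a continuous limit is the same as uniform convergence.

**Theorem 3.1.** *Suppose that (3.2) holds along a subsequence.*

(i) *The function $g_{\mathbb W'}$ is a.s. regular, so $\mathbb H$ is a.s. continuous. Along the subsequence, $H_n^*\Rightarrow\mathbb H$.*

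(ii) *For every $x\in\mathbb R$ and $p\in[0,1]$, $P[\mathbb H(x)=p]=0$.*

(iii) *For every distribution function $G$, $P[\mathbb H\text{ is of the same type as }G]=0$.*

(iv) *For every $x\in\mathbb R$ and $p\in(0,1)$, the support of the law of $\mathbb H$ contains a continuous $G$ with $G(x)=p$.*

*Proof.* (i) If $c>0$, then $g_{\mathbb W'}$ is differentiable and hence regular. If $c=0$, then $Lg_{\mathbb W'}=L(q+\tau\mathbb W')$ is a.s. differentiable at $0$, by Lemma 2.3 with $\tau$ in place of $\sigma$. The second regularity condition follows from this differentiability when $\Lambda=L$, and from the local law of the iterated logarithm otherwise.

For the convergence, let $r=m_n^{-1/3}$. The process $\xi_n=\xi_{n,F(t_0),r}$ determines $\mathbb F_n$, and hence $H_n^*$. We may assume that (2.4) holds and that $\mathbb F_n(t_0)\to F(t_0)$ a.s. By (2.2) and (2.5),

$$
Y_{n,r}\rightrightarrows q+\sqrt\lambda\,\mathbb W(\sigma^2\,\cdot)\qquad\text{a.s.}
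$$

The limit has the law of $q+\tau\mathbb W'$, and Proposition 3.1(i) applies.

(ii) and (iii). Let $\mathcal W_0=\{w:g_w\text{ is regular}\}$, and let $\psi_k(t)=(1-|t-k|)_+$ for integers $k\ge1$. We claim that for each $w\in\mathcal W_0$ there is a $k$ such that, for all $0<\theta\le1/\tau$,

$$
\bar J_{g_{w+\theta\psi_k}}<\bar J_{g_w}\ \text{ everywhere, and the two are of different types.} \tag{3.3}
$$

Put $y=q+\tau w$. Let $R_1$ be the number supplied by Lemma 2.2 for the function $g_w$ and $R=1$. Let $R_2$ be the number it supplies for $y$ and $R=R_1+c$.

Every maximizer $s$ of $y(t)-xt$ satisfies $Ly(s)=y(s)$, and these maximizers tend to $\infty$ as $x\to-\infty$. So we can choose $s\ge R_2+2$ with $Ly(s)=y(s)$. Let $k$ be an integer nearest to $s$. Then $\psi_k$ is supported in $[R_2,\infty)$ and $\psi_k(s)>0$.

For either choice of $\Lambda$, the function

$$
\chi=\Lambda(y+\tau\theta\psi_k)-\Lambda y
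$$

is Lipschitz, takes values in $[0,1]$, and has compact support in $[R_1+c,\infty)$. Moreover $\chi(s)\ge\tau\theta\psi_k(s)>0$. Therefore

$$
\phi=g_{w+\theta\psi_k}-g_w=A_c\chi
$$

is Lipschitz, takes values in $[0,1]$, is not identically zero, and has compact support in $[R_1,\infty)$. By the choice of $R_1$, $L(g_w+\phi)=Lg_w$ on $(-\infty,1]$. Hence $g_w+\phi$ is regular and $S(g_w+\phi)=S(g_w)$. Lemma 3.2(ii) now gives (3.3).

Let $B$ be either of the Borel sets

$$
\{w\in\mathcal W_0:\bar J_{g_w}(x)=p\},\qquad\{w\in\mathcal W_0:\bar J_{g_w}\text{ is of the same type as }G\}.
$$

By (3.3), $B$ is the union over $k$ of the sets

$$
B_k=\{w\in B:\ w+\psi_k/j\notin B\text{ for all integers }j\ge\tau\}.
$$

We show that $B_k$ is null by conditioning on lines parallel to $\psi_k$, as in the stratification method of Davydov, Lifshits and Smorodina (1998). Since $\psi_k$ is a Cameron–Martin direction, $\mathbb W'=\eta\psi_k+\mathbb W''$, where $\eta$ is a nondegenerate normal variable independent of $\mathbb W''$. Condition on $\mathbb W''$. Continuity of translation in $L^1_{\rm loc}(\mathbb R)$ and dominated convergence give

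$$
P[\mathbb W'\in B,\ \mathbb W'+\theta\psi_k\notin B]\to0\qquad\text{as }\theta\to0 .
$$

So $P[\mathbb W'\in B_k]=0$ for each $k$, which proves (ii) and (iii).

(iv) We first show that $\bar J_{\Gamma_cy}$ is in the support whenever $y\in\mathcal G$, $y(0)=0$ and $\Gamma_cy$ is regular. Take continuous functions $\eta_j$ with $1_{[-j,j]}\le\eta_j\le1_{[-j-1,j+1]}$, and set $w_j=\eta_j(y-q)/\tau\in\mathcal W$. Since $q+\tau w_j\le\max(q,y)$, we have $q+\tau w_j\rightrightarrows y$. By (2.2), this remains true when $w_j$ is replaced by any point within distance $1/j$ of it. Lemma 2.3 then yields

$$
\sup_{\|w-w_j\|<1/j}\|\bar J_{g_w}-\bar J_{\Gamma_cy}\|_\infty\to0 .
$$

Each of these balls has positive probability, so $\bar J_{\Gamma_cy}$ is in the support.

Apply this to the concave differentiable functions $y(t)=q(t)-\theta(t-c)_+^2$, $\theta\ge0$. Up to an additive constant, $\Gamma_cy=q-\theta\omega$, where $\omega$ is differentiable, vanishes on $(-\infty,0]$, and is positive on $(0,\infty)$. Thus $S(\Gamma_cy)=0$.

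As $\theta\to\infty$, $M^+_{q-\theta\omega}(x)\downarrow0$, while $M^-_{q-\theta\omega}(x)=M_q^-(x)>0$ a.s. By Lemma 2.3, $J_{q-\theta\omega}(x)$ is continuous in $\theta$, equals $H(x)$ at $\theta=0$, and tends to $1$. Reflecting $y$ gives a second family whose values run from $H(x)$ toward $0$. Every $p\in(0,1)$ is attained by one of the two families. ∎

### 3.4. Failure of convergence

For distribution functions $G_1,G_2$, let

$$
D(G_1,G_2)=\inf_{a>0,\ b\in\mathbb R}d\big(G_1(a\,\cdot+b),G_2\big).
$$

This is the error that remains after the best possible correction of location and scale. For nondegenerate $G_1,G_2$, the convergence of types theorem shows that $D(G_1,G_2)=0$ only if they are of the same type.

**Theorem 3.2.** *Suppose that $\rho_n\not\to\infty$. This includes the ordinary bootstrap from $\mathbb F_n$ and from $\tilde F_n$.*

(i) *There is no $x\in\mathbb R$ for which $H_n^*(x)$ converges in probability. Indeed, along any subsequence satisfying (3.2), for every random variable $V$,*

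$$
\lim_{\varepsilon\downarrow0}\limsup_nP[\,|H_n^*(x)-V|\le\varepsilon\,]=0 .
$$

(ii) *Along any such subsequence, for every possibly random, a.s. nondegenerate distribution function $G$,*

$$
\lim_{\varepsilon\downarrow0}\limsup_nP[\,D(H_n^*,G)\le\varepsilon\,]=0 .
$$

*Consequently $H_n^*$ has no weak limit in probability. For no random variables $a_n>0$ and $b_n$ does $H_n^*(a_n\,\cdot+b_n)$ have a nondegenerate weak limit in probability.*

(iii) *With probability one, for every $x$, each point of $[0,1]$ is a limit point of $H_n^*(x)$. In particular,*

$$
\limsup_{n\to\infty}\,\sup_x|H_n^*(x)-H_n(x)|=1\qquad\text{a.s.}
$$

*Proof.* As in SBW, we use the symmetry of $H_n^*$ in the observations. It is measurable with respect to $\mathcal E_n=\sigma(\mathbb F_n,X_{n+1},X_{n+2},\ldots)$. These $\sigma$-fields decrease, and their intersection is trivial by the Hewitt–Savage law. So for every bounded random variable $\zeta$, the reverse martingale theorem gives $E[\zeta\mid\mathcal E_n]\to E\zeta$ in $L^1$. By Theorem 3.1(i), along a subsequence satisfying (3.2),

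$$
E[\Psi(H_n^*)\zeta]\to E[\Psi(\mathbb H)]\,E\zeta
$$

for bounded continuous $\Psi$. Hence $(H_n^*,V,G)\Rightarrow(\mathbb H,V,G)$, with $\mathbb H$ independent of $(V,G)$.

Evaluation at $x$ is continuous at every continuous distribution function. Also

$$
|D(G_1,G_2)-D(G_1',G_2')|\le\|G_1-G_1'\|_\infty+d(G_2,G_2'),
$$

so $D$ is continuous at every pair whose first member is continuous. The upper limits in (i) and (ii) are therefore at most

$$
P[\,|\mathbb H(x)-V|\le\varepsilon\,]\qquad\text{and}\qquad P[\,D(\mathbb H,G)\le\varepsilon\,].
$$

Both tend to $0$ with $\varepsilon$, by independence and Theorem 3.1(ii) and (iii). A weak limit in probability of $H_n^*$ itself would have the law of $\mathbb H$. It would thus be a.s. nondegenerate, and is excluded as well.

For (iii), let $O$ be an open set that meets the support of the law of $\mathbb H$. Then

$$
P[H_n^*\in O\text{ infinitely often}]\ge\limsup_nP[H_n^*\in O]\ge P[\mathbb H\in O]>0 .
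$$

The event on the left belongs to $\bigcap_n\mathcal E_n$, so it has probability one. Letting $O$ range over a countable base shows that, almost surely, every element of the support is a limit point of $H_n^*$. The first assertion now follows from Theorem 3.1(iv).

It follows that a.s. $\limsup\|H_n^*-H_n\|_\infty\ge1-H(x)$ for every $x$. Let $x\to-\infty$. ∎

## 4. Consistent bootstrap methods

Let $r_n=\max(m_n^{-1/3},h_n)$, so that $r_n\to0$ and $\rho_n=nr_n^3$. Consistency depends on whether the sampling noise $e_{n,r_n}$ at this scale disappears.

Fix a twice continuously differentiable $\psi$ with compact support such that $\psi(t)=t+t^2$ for $|t|\le2t_0$. Put $\varepsilon_0=|f'(t_0)|/\|\psi''\|_\infty$.

**Lemma 4.1.** *Let $0\le\varepsilon<\varepsilon_0$. Fix a realization of the data and a subsequence along which $\mathbb F_n(t_0)\to F(t_0)$ and $\|e_{n,r_n}-\varepsilon\psi\|\to0$. Then $\|H_n^*-H\|_\infty\to0$ along this subsequence if and only if $\varepsilon=0$.*

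*Proof.* We have $Y_{n,r_n}\rightrightarrows y=q+\varepsilon\psi$, and $y''<0$. It is enough to consider further subsequences along which

$$
s_n=m_n^{-1/3}/r_n\to s\in[0,1],\qquad t_0h_n/r_n\to c'\in[0,t_0].
$$

If $s=0$, then eventually $r_n=h_n$, and Proposition 3.1(ii) gives the limit $J_g$ with $g(t)=q(t)+\varepsilon t^2$. This is the distribution in (1.1) with $f'(t_0)$ replaced by the negative number $f'(t_0)+2\varepsilon$. It equals $H$ exactly when $\varepsilon=0$.

If $s>0$, then

$$
Y_{n,m_n^{-1/3}}=s_n^{-2}Y_{n,r_n}(s_n\,\cdot)\rightrightarrows s^{-2}y(s\,\cdot).
$$

With $c=c'/s$, the image of this concave limit under $\Gamma_c$ is $q+\phi$ plus a constant, where $\phi(t)=\varepsilon s^{-2}(A_{c'}\psi)(st)$. Since $S(q+\phi)=\phi'(0)=\varepsilon/s$, Proposition 3.1(i) gives the limit $J_{q+\phi}(\cdot+\varepsilon/s)$. By Lemma 3.2(i), this equals $J_q=H$ exactly when $\varepsilon=0$. ∎

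### 4.1. Weak consistency

**Theorem 4.1.** *The bootstrap is weakly consistent if and only if $\rho_n\to\infty$.*

*Proof.* Necessity follows from Theorem 3.2. If $\rho_n\to\infty$, then $\|e_{n,r_n}\|=O_P(\rho_n^{-1/2})$ by (2.5) and Lemma 2.4. Every subsequence therefore has a further subsequence along which $\|e_{n,r_n}\|\to0$ a.s. Apply Lemma 4.1 with $\varepsilon=0$. ∎

### 4.2. Strong consistency

Iterated logarithm conditions on the resample size are known in other problems; see Arcones and Giné (1989) and Deheuvels, Mason and Shorack (1993). The proof below follows the usual pattern for functional laws of the iterated logarithm. Such laws were given for local empirical processes by Deheuvels and Mason (1994) and applied to $\tilde f_n$ by Dümbgen, Wellner and Wolff (2016).

**Theorem 4.2.** *The bootstrap is strongly consistent if $\rho_n/\log\log n\to\infty$. It is not strongly consistent if $\rho_n=O(\log\log n)$.*

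*Proof.* Put $l_n=\log\log n$ and $\delta_n=(l_n/n)^{1/3}$. Apply Lemma 2.4 with $N=2^k$, $p=F(t_0)$, $r=\delta_N$ and $x=8\sqrt{l_N}$. The resulting bound $32(\log N)^{-2}$ is summable in $k$. Considering $N/2<n\le N$, we find that almost surely, for all large $n$ and all $u\ge-t_0$,

$$
|(\mathbb F_n-F)(t_0+u)-(\mathbb F_n-F)(t_0)|\le C\delta_n(\delta_n+|u|).
$$

Hence almost surely, for all large $n$ and all $r>0$,

$$
\|e_{n,r}\|\le C\max\{\delta_n/r,\ (\delta_n/r)^2\}. \tag{4.1}
$$

Since $\delta_n/r_n=(l_n/\rho_n)^{1/3}$, the first assertion follows from Lemma 4.1.

Now suppose that $\rho_n=O(l_n)$. By Theorem 4.1 we may assume that $\rho_n\to\infty$. For large $k$, put $n=k!$, $j=(k-1)!$ and $r=r_n$, and note that $l_n\sim l_j\sim\log k$. Let $\zeta_k$ be defined as $e_{n,r}$ is, but from the EDF of the block $X_{j+1},\ldots,X_n$. Then

$$
e_{n,r}=k^{-1}e_{j,r}+(1-k^{-1})\zeta_k .
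$$

Since $\delta_j/r=(kl_j/\rho_n)^{1/3}$, (4.1) gives

$$
k^{-1}\|e_{j,r}\|\le Ck^{-1/3}l_j^{2/3}\to0\qquad\text{a.s.} \tag{4.2}
$$

For $0<\varepsilon<\varepsilon_0$, consider the independent events $E_k=\{\|\zeta_k-\varepsilon\psi\|\le\rho_n^{-1/4}\}$. For large $k$,

$$
f_k(x)=f(x)+\varepsilon r\psi'((x-t_0)/r)
$$

is a probability density. Its distribution function satisfies $F_k(t_0+rt)=F(t_0+rt)+\varepsilon r^2\psi(t)$ and $|F_k(t_0+u)-F_k(t_0)|\le C|u|$.

If the block is sampled from $f_k$, then $\zeta_k-\varepsilon\psi$ has the form (2.5), with $F_k$ in place of $F$ and sample size $n-j$. By Lemma 2.4 its norm is $O_P(\rho_n^{-1/2})$. So under this sampling $E_k$ has probability at least $1/2$ for large $k$.

Also $\int f_k^2/f\le1+C_1\varepsilon^2r^3$ for large $k$, where $C_1=2\sigma^{-2}\int(\psi')^2$. By the Cauchy–Schwarz inequality,

$$
\tfrac14\le P(E_k)\Big(\int f_k^2/f\Big)^{n-j}\le P(E_k)\exp(C_1\varepsilon^2\rho_n).
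$$

Since $\rho_n=O(\log k)$, we can fix $\varepsilon>0$ so small that $P(E_k)\ge1/(4k)$ for large $k$. By the Borel–Cantelli lemma, infinitely many $E_k$ occur almost surely. In view of (4.2), there is then a subsequence along which $\|e_{n,r_n}-\varepsilon\psi\|\to0$. Lemma 4.1 shows that, with probability one, $H_n^*$ does not converge to $H$. ∎

**Corollary 4.2.** *The following hold for both $F_n^\circ=\mathbb F_n$ and $F_n^\circ=\tilde F_n$.*

(i) *Without smoothing, the $m$ out of $n$ bootstrap is weakly consistent if and only if $m_n=o(n)$. It is strongly consistent if $m_n\log\log n/n\to0$, and not if $\liminf m_n\log\log n/n>0$.*

(ii) *With $m_n=n$, the smoothed bootstrap is weakly consistent if and only if $nh_n^3\to\infty$. It is strongly consistent if $nh_n^3/\log\log n\to\infty$, and not if $nh_n^3=O(\log\log n)$.*

## 5. Discussion

For the ordinary bootstraps, $\mathbb H$ is, in the notation of SBW, the conditional distribution function of $(L_{\mathbb R}\mathbb Z)'(0)$ given $\mathbb Z_2$. Our Theorem 3.1(ii) therefore proves that these two objects are dependent, which is the step that their argument left to simulation. Our Theorem 3.2(iii) also accounts for the unstable bootstrap quantiles in their Figure 3: almost surely, every bootstrap quantile of level in $(0,1)$ has lower limit $-\infty$ and upper limit $+\infty$.

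Theorem 3.2(ii) shows that bias correction and rescaling cannot recover the sampling distribution, even if the corrections are chosen with knowledge of $f$. This does not conflict with the method of Cattaneo, Jansson and Nagasawa (2020, 2024), which changes the drift before the concave majorant is taken. The theorem concerns estimation of the distribution and does not determine the unconditional coverage of any particular interval.

Some cases are not covered. The kernel here has compact support, whereas SBW allow exponential tails, and the tuning sequences are nonrandom. Theorem 4.2 gives a necessary and sufficient condition whenever $\rho_n/\log\log n$ has a limit in $[0,\infty]$. It leaves open the case where $\rho_n\to\infty$ and this ratio is unbounded without tending to infinity.

## Appendix

*Proof of Lemma 2.4.* For $s>0$, let

$$
T_k(s)=\sup\{k|\mathbb U_k(p+v)-\mathbb U_k(p)-v|:\ |v|\le s,\ 0\le p+v\le1\}.
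$$

We first show that

$$
Ee^{\theta T_N(s)}\le16e^{2\theta^2Ns},\qquad0<\theta\le1. \tag{A.1}
$$

Subtract $p$ from the uniform variables modulo one, and let $\mathbb U_N'$ be the resulting EDF. Put $s'=\min(s,1/2)$. Then $T_N(s)$ is at most the supremum of $N|\mathbb U_N'(v)-v|$ over $[0,s']\cup[1-s',1]$. The suprema over these two intervals have the same law.

The process $M(v)=N[\mathbb U_N'(v)-v]/(1-v)$ is a martingale. The variable $M(s')$ is a sum of $N$ independent centered terms, each bounded by $1$ in absolute value and with variance at most $2s$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $Ee^{\theta|M(s')|}\le2e^{2\theta^2Ns}$. Doob's $L^2$ inequality, applied to $e^{\theta|M|/2}$, gives

$$
E\sup_{v\le s'}e^{\theta|M(v)|}\le8e^{2\theta^2Ns}.
$$

Adding the contributions of the two intervals proves (A.1).

For fixed $s$, $T_k(s)$ is a submartingale in $k$. By Doob's maximal inequality and (A.1),

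$$
P\Big[\max_{k\le N}T_k(s)>y\Big]\le16\exp(2\theta^2Ns-\theta y).
$$

The event in the lemma implies that $\max_{k\le N}T_k(2^jr)>2^{j-1}x\sqrt{Nr}$ for some integer $j\ge0$. Take $\theta=x/(8\sqrt{Nr})\le1$. The probability of the event is then at most

$$
16\sum_{j\ge0}\exp(-2^jx^2/32)\le32e^{-x^2/32},
$$

because $x\ge8$. ∎
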